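# One Generator for Every Search in Automated Theorem Proving

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on demonstrated proofs is deployed inside a tree search, which spends most of its budget at states the demonstrations never visit. One would expect training to require knowledge of the deployed search and of those states. We show that, up to polynomial factors in the budget, a finite list of candidates suffices. We assume that off-trace tactics have independent outcomes, whose law may depend arbitrarily on the tactic and the visible history. First, we identify a quantity computed along the trace, the *window cost*, that characterizes the budget achievable by any adaptive search algorithm. Losses that ignore the order of proof steps, including cross-entropy, can be exponentially worse. Second, given any $M$ pairs of a search algorithm and an off-trace law, $O(\log M/\varepsilon)$ demonstrations suffice to learn one model that matches all $M$ pairs to within $\varepsilon$. Training calls no verifier and assumes no realizability. For proofs of length at most $L$, the budget grows by a factor $\widetilde O(L^4/\varepsilon)$, independent of $M$. In general the search must know the off-trace law at test time, and we prove that shallow exploration around demonstrations cannot replace this knowledge.

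## 1 Introduction

In Automated Theorem Proving (ATP), a generator proposes tactics, a kernel checks them, and a search algorithm decides what to try next. The generator is usually trained with Cross-Entropy (CE) on demonstrated proofs. Ousherovitch and Tewari (2026) replace CE by Compute-Aligned Training (CAT) losses, each modeling one search strategy along the demonstrated trace. They prove that the trace cannot determine the gradient weights of the deployed objective. They also observe that a single search-agnostic model, trained with their uniform-allocation (UA) loss, has the best point estimate under all five of their branching strategies.

This leaves two questions. Can an objective evaluated along the trace capture deployed search, including its time in dead ends? And can one generator be nearly optimal for all strategies, budgets and off-trace behaviors at once? We answer both positively when off-trace outcomes are independent given the visible history.

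The objective is simplest when a wrong tactic at depth $t$ is accepted with probability $\alpha_t$. If the generator gives the demonstrated tactics probabilities $p_1,\dots,p_L$, the window cost is
$$
\Lambda=\sum_{0\le r<t\le L}\frac{\alpha_{r+1}\cdots\alpha_{t-1}}{p_{r+1}\cdots p_t}.
\tag{1}
$$
Beam search of width $W$ misses the proof with probability at most $\Lambda/W$. Conversely, every algorithm with budget $N$ yields a generator that has $\Lambda\le L^2N/J$ on each proof the algorithm finds with probability $J$.

The converse makes search-agnostic training possible. Off-trace behavior determines which windows of consecutive steps matter in (1). A generator that is competitive on every window therefore does not need to know that behavior. We learn such a generator from traces alone.

### 1.1 Related Work

**Test-Time Aligned Training.** For Pass@$N$, the probability of finding a trace depends only on its likelihood. This underlies the loss of Chen et al. (2025a) and the coverage theory of Chen et al. (2025b). Joshi et al. (2025) give optimal rates for learning to produce $N$ complete answers. For branching search, the CAT losses treat every deviation as a single event. Sonoda et al. (2026) prove offline bounds in which budget exhaustion enters as an assumed error term. Wei and Kim (2026) and Balcan et al. (2026) separate imitation from interactive training in other models. We know of no earlier guarantee that one model learned from traces competes with arbitrary adaptive searches across off-trace laws.

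**Search and Sequential Decoding.** Levin search and its rerooted version have guarantees in terms of inverse path and subpath probabilities (Orseau et al., 2018, 2024). Our beam score is a form of the metric of Fano (1963), and Theorem 1 uses the classical first-moment count of incorrect paths. Converses for sequential decoding over memoryless channels are due to Jacobs and Berlekamp (1967) and Arikan (1996). Our converse holds trace by trace and produces a generator. That generator is an expected version of the visit-count targets of expert iteration (Anthony et al., 2017; Silver et al., 2017).

**One Model for Many Objectives.** Our goal resembles omniprediction (Gopalan et al., 2022). The learner combines two known ideas. Fixed share (Herbster and Warmuth, 1998) competes with a set of predictors on every interval, but loses a factor proportional to their number. The exchangeability argument for stable lotteries (Cheng et al., 2020; see also Cai and Zheng, 2026) lets us first reduce that number to one independent of $M$.

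### 1.2 Contributions

- **An Objective for Deployed Search.** The window cost characterizes achievable budgets up to polynomial factors (Theorems 1 and 2). CE, UA, and the Pass@$N$ and best-first CAT losses can all prefer an exponentially worse generator (Proposition 2).
- **Search-Agnostic Training.** One learned model matches every algorithm and off-trace law in a given family (Theorem 3). With a larger polynomial budget, this holds even when alternative proofs count (Corollary 2).
- **The Role of Off-Trace Information.** If the search is not given the off-trace law, exploring $d$ steps around each demonstration can leave a cost exponential in $L/(d+1)$ (Theorem 4).

## 2 A General Objective for Deployed Search

### 2.1 Setup

Let $\mathcal Y$ be a finite set of tactics. Theorems $x$ and observations $z$ range over countable sets. An observation may contain a proof state or a critic's score. Two observations, $\mathrm{err}$ and $\mathrm{QED}$, are terminal.

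A *history* is a sequence $h=(x,y_1,z_1,\dots,y_r,z_r)$ with $r<L$ and no terminal observation. A *query* is a pair $a=(h,y)$, and has depth $r+1$. A *trace* is the query that completes a demonstrated proof,
$$
\tau=(x,y_1,z_1,\dots,z_{\ell-1},y_\ell),\qquad \ell\le L .
$$
Its prefixes are the histories $h_0,\dots,h_{\ell-1}$ and the queries $a_t=(h_{t-1},y_t)$. Traces are drawn from an arbitrary distribution $\mathcal D$.

**Assumption 1 (Independent Off-Trace Outcomes).** In the search tree of $\tau$, the query $a_t$ returns $z_t$ for $t<\ell$, and $\tau$ returns $\mathrm{QED}$. Every other query $a$ has an outcome drawn once, independently, from an *off-trace law* $P(\cdot\mid a)$.

The randomness represents what cannot be predicted without calling the kernel. Wrong branches may die at once, survive for a while, or grow exponentially.

A *search algorithm with budget $N$* sees $x$ and adaptively makes queries at histories it has reached. It makes at most $N$ queries, whatever it observes. It may use any generator, critic, randomness and internal computation. Thus best-first search, randomized backtracking and Monte Carlo tree search are all included.

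Let $J^{\mathcal A}_P(\tau)$ be the probability that $\mathcal A$ queries $\tau$. This counts only the demonstrated proof; Corollary 2 also counts the others. Any query can play the role of $\tau$, so $J^{\mathcal A}_P$ is defined on all queries. Outside $a_t$ and its descendants, the trees of $a_t$ and $\tau$ have the same law. Hence $J^{\mathcal A}_P(a_t)$ is also the probability of querying $a_t$ in the tree of $\tau$, and it is nonincreasing in $t$.

Our running example is the *tactic-blind* law with parameter $\alpha\in[0,1]^L$. Its only nonterminal observation is "accept". An off-trace query of depth $t$ is accepted with probability $\alpha_t$ and otherwise returns $\mathrm{err}$.

### 2.2 The Window Cost

A *guide* $G$ consists of a generator $\pi(y\mid h)$ and a distribution $g(z\mid a)$ on nonterminal observations. In the tactic-blind case, a guide is just a generator.

A *window* of $\tau$ is a pair $I=(r,t)$ with $0\le r<t\le\ell$. There are at most $K:=L(L+1)/2$ windows. Write
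$$
G(I)=G(a_t\mid h_r)=\prod_{i=r+1}^{t}\pi(y_i\mid h_{i-1})\prod_{i=r+1}^{t-1}g(z_i\mid a_i),
\qquad
P(I)=P(a_t\mid h_r)=\prod_{i=r+1}^{t-1}P(z_i\mid a_i).
$$
With the convention $0/0=0$, the *window cost* is
$$
\Lambda_P^G(\tau)=\sum_I\frac{P(I)}{G(I)} .
$$

In the tactic-blind case this is (1). At $\alpha\equiv0$ it equals $\sum_t1/p_t$, the mean completion time in the retry model of Ousherovitch and Tewari. At $\alpha\equiv1$ its logarithm is within $\log K$ of the CE loss.

### 2.3 A Guarantee for Beam Search

Beam search of width $W$ proceeds by depth. Among the queries available at depth $t$, it makes the $W$ with the largest score $G(a\mid h_0)/P(a\mid h_0)$, or all of them if there are fewer. Its budget is $LW$. In the tactic-blind case it ranks by generator probability and does not use $\alpha$.

If zero factors occur, we first prefer more zero factors of $P$, then fewer zero factors of $G$, and then compare the remaining ratio. A common prefix then always cancels from a comparison. Write $J_P^{G,W}(\tau)$ for the probability that this search queries $\tau$.

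**Theorem 1 (Sufficiency).** For every $P$, $G$, $W$ and $\tau$,
$$
J_P^{G,W}(\tau)\ge1-\Lambda_P^G(\tau)/W .
$$

*Proof.* Call a query *present* if its history agrees with the tree. Let $X_t$ count the present off-trace queries of depth $t$ that rank at least as high as $a_t$. If the beam first loses the trace at depth $t$, then $X_t\ge W$.

Fix $I=(r,t)$. A query $a$ of depth $t$ that leaves the trace at $h_r$ is present with probability $P(a\mid h_r)$. If $P(I)=0$, then almost surely no such query is counted. If $G(I)=0<P(I)$, the bound is trivial. Otherwise, a counted query satisfies
$$
P(a\mid h_r)\le G(a\mid h_r)\,P(I)/G(I).
$$
The numbers $G(a\mid h_r)$ sum to at most one over queries of depth $t$. Summing over $a$, $r$ and $t$ gives $\sum_t\mathbb E X_t\le\Lambda_P^G(\tau)$. Markov's inequality completes the proof. ∎

**The gradient.** Since $\min\{1,u\}\le\log_2(1+u)$, the loss $\log(1+\Lambda/W)$ bounds deployed failure up to a constant. For fixed $g$, its gradient has the CAT form
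$$
\nabla\log(1+\Lambda/W)=\sum_i w_i\,\nabla(-\log p_i),
\qquad
w_i=\frac1{W+\Lambda}\sum_{I=(r,t):\,r<i\le t}\frac{P(I)}{G(I)}\in[0,1],
$$
where $p_i=\pi(y_i\mid h_{i-1})$. In the tactic-blind case, $\Lambda=\sum_tZ_t$ with $Z_1=1/p_1$ and $Z_t=(1+\alpha_{t-1}Z_{t-1})/p_t$. The loss therefore takes $O(L)$ operations to evaluate.

## 3 A Converse for Every Search Algorithm

### 3.1 Distilling a Search into a Guide

Fix $P$ and an algorithm $\mathcal A$ with budget $N$, and write $J=J_P^{\mathcal A}$. Define *visit counts* backwards from depth $L$ by
$$
V(h)=\sum_yV(h,y),
\qquad
V(a)=J(a)+\sum_{z\text{ nonterminal}}P(z\mid a)\,V(a,z),
$$
omitting the last sum at depth $L$. Unrolling gives $V(h)=\sum_aP(a\mid h)J(a)$, summed over all queries extending $h$.

**Lemma 1 (Budget Inequality).** For every history $h$, $V(h)\le N$.

*Proof.* Run $\mathcal A$ on a tree whose outcomes along $h$ are fixed and whose other outcomes are drawn from $P$. A query $a$ extending $h$ is present with probability $P(a\mid h)$. Condition on this event. By independence, the outcomes outside $a$ and its descendants have the same law as in the tree of the trace $a$. So $\mathcal A$ queries $a$ with probability $P(a\mid h)J(a)$. Hence $V(h)$ is the expected number of distinct queries made below $h$, which is at most $N$. ∎

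The *visit-count guide* $G^{\mathcal A}_P$ has
$$
\pi(y\mid h)\propto V(h,y),\qquad g(z\mid a)\propto P(z\mid a)V(a,z).
$$
It is defined arbitrarily where a normalizer vanishes.

**Theorem 2 (Necessity).** Let $G=G_P^{\mathcal A}$. For every trace $\tau$ with $J(\tau)>0$ and every window $I$,
$$
G(I)\ge\frac{P(I)\,J(\tau)}N,
\qquad\text{and hence}\qquad
\Lambda_P^G(\tau)\le\frac{KN}{J(\tau)} .
\tag{2}
$$

*Proof.* All visit counts along $\tau$ are positive, since $V(h_{i-1})\ge V(a_i)\ge J(a_i)\ge J(\tau)$. By definition,
$$
\pi(y_i\mid h_{i-1})=\frac{V(a_i)}{V(h_{i-1})},
\qquad
g(z_i\mid a_i)\ge P(z_i\mid a_i)\frac{V(h_i)}{V(a_i)} .
$$
The product over $I=(r,t)$ telescopes, giving $G(I)\ge P(I)V(a_t)/V(h_r)$. Now apply Lemma 1. ∎

Theorems 1 and 2 together show that beam search with $G_P^{\mathcal A}$ and width $\lceil KN/\varepsilon\rceil$ matches $\mathcal A$ to within $\varepsilon$ on every trace. More generally, let $H$ be any guide and set
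$$
c=\frac NW\sum_I\frac{G_P^{\mathcal A}(I)}{H(I)} .
$$
By (2), $\Lambda_P^H(\tau)/W\le c/J(\tau)$. For $0<J\le1$ we have $\max\{0,1-c/J\}\ge J-\min\{1,c\}$. Theorem 1 therefore gives
$$
J_P^{H,W}(\tau)\ \ge\ J_P^{\mathcal A}(\tau)-\min\Big\{1,\ \frac NW\sum_I\frac{G_P^{\mathcal A}(I)}{H(I)}\Big\}.
\tag{3}
$$
This inequality reduces competing with an adaptive search to comparing window probabilities on the trace.

### 3.2 Consequences for Training Objectives

The window cost is also the best guarantee that can be given from the demonstrated probabilities and $\alpha$, up to polynomial factors.

**Proposition 1 (Tightness).** Let the law be tactic-blind. Suppose that, given $x$, the $L$ demonstrated tactics are independent and uniform on lists of sizes $1/p_1,\dots,1/p_L$. Then every algorithm with budget $N$ has $\mathbb E J(\tau)\le KN/\Lambda$, with $\Lambda$ as in (1).

*Proof.* Let $G$ be uniform on the lists, and fix $I=(r,t)$. Given $h_r$, the query $a_t$ is uniform on $1/G(I)$ possibilities, all with the same $P(I)$. Lemma 1 gives $\mathbb E J(a_t)\cdot P(I)/G(I)\le N$. Use $J(\tau)\le J(a_t)$ and sum over $I$. ∎

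Unlike the window cost, many losses are symmetric functions of $p_1,\dots,p_L$. These include CE, UA, and the Pass@$N$ and best-first CAT losses.

**Proposition 2 (Order Matters).** Let $L$ be even and $\alpha\equiv1/4$. There are a trace distribution and generators $\pi^1,\pi^2$ with the following properties.

1. Every symmetric, strictly decreasing loss of $(p_1,\dots,p_L)$ prefers $\pi^1$ on every trace.
2. Any algorithm with budget $N$ that sees the theorem only through $\pi^1$ succeeds with probability at most $KN2^{-L/2}$.
3. Beam search with $\pi^2$ fails with probability at most $16K/W$.

*Proof.* Draw each demonstrated tactic uniformly from 16 options. On the first $L/2$ steps, $\pi^1$ is uniform on a random list of 8 options containing it. On the other steps, $\pi^1$ is certain and correct. The generator $\pi^2$ is uniform on all 16 options at odd steps, and is certain and correct at even steps. The theorem encodes these choices, and both generators depend only on the theorem and the depth.

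Both generators have $p_t=1$ on half the steps. On the rest they have $1/8$ and $1/16$, respectively, which proves the first claim. A window contributes $4\prod_{i=r+1}^t(4p_i)^{-1}$ to (1). For $\pi^1$, the window $(0,L/2)$ contributes $4\cdot2^{L/2}$, so Proposition 1 gives the second claim. For $\pi^2$, the factors alternate between $4$ and $1/4$. Hence $\Lambda\le16K$, and Theorem 1 gives the third claim. ∎

**When CE suffices.** Such a gap cannot occur at the unrestricted CE optimum. Let $\mu$ be the guide formed from the conditional distributions of $\mathcal D$, given that the trace continues. Then $\Pr(a_t=a\mid h_r)\le\mu(a\mid h_r)$, so $\mathbb E\sum_IG(I)/\mu(I)\le K$ for every guide $G$. By (3), beam search with $\mu$ and width $\lceil KN/\varepsilon\rceil$ matches every algorithm with budget $N$, under every $P$, to within $\varepsilon$. However, $\mu$ generally cannot be learned from a reasonable sample. The next section obtains a comparable guarantee without estimating it.

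## 4 Search-Agnostic Training

Let $\mathcal G$ be any set of $M$ guides. It may contain a model class, the visit-count guides of a family of pairs $(\mathcal A,P)$, or both. We assume no relation between $\mathcal G$ and $\mathcal D$. For $\varepsilon,\delta\in(0,1)$, put
$$
k=\Big\lceil\frac{64K}\varepsilon\Big\rceil\Big\lceil\log_2\frac{4K}{\varepsilon\delta}\Big\rceil,
\qquad
C=eLk=\widetilde O(L^3/\varepsilon).
$$
Here $\widetilde O$ hides logarithms of $L$, $1/\varepsilon$ and $1/\delta$.

**Theorem 3 (One Guide for Every Search).** There is a learner that takes $n\ge32\ln(2M/\delta)/\varepsilon$ independent traces, makes no kernel queries, and returns a guide $\widehat G$ combining $k$ members of $\mathcal G$. With probability at least $1-\delta$, both of the following hold.

**(i) Every model.** For each $G\in\mathcal G$,
$$
\Pr_{\tau\sim\mathcal D}\Big[\Lambda_P^{\widehat G}(\tau)\le C\,\Lambda_P^G(\tau)\ \text{ for all off-trace laws }P\Big]\ge1-\varepsilon .
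$$

**(ii) Every search.** For each $N$, each algorithm $\mathcal A$ with budget $N$, each $P$ with $G_P^{\mathcal A}\in\mathcal G$, and each $W\ge CN$,
$$
\mathbb E_{\tau\sim\mathcal D}\,J_P^{\widehat G,W}(\tau)\ \ge\ \mathbb E_{\tau\sim\mathcal D}\,J_P^{\mathcal A}(\tau)-\varepsilon .
$$

The proof is in Appendix A. The learner selects a small committee and switches among its members within a proof. The best algorithm may differ across exponentially many laws and budgets, but the same committee serves all of them. Appendix C shows that the dependence on $\log M/\varepsilon$ is optimal up to a logarithm of the test budget. It also shows that returning a single member of $\mathcal G$ can lose an exponential factor.

For tactic-blind laws, neither training nor search needs to know $\alpha$.

**Corollary 1 (All Acceptance Rates at Once).** Let $\mathfrak A$ be a finite set of algorithms with budget $N$. From
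$$
n=O\!\left(\frac{\log(|\mathfrak A|/\delta)+L\log(2N/\varepsilon)}{\varepsilon}\right)
$$
traces, one can learn a generator with the following property, with probability at least $1-\delta$. For every $\alpha\in[0,1]^L$, ordinary beam search with budget $\widetilde O(L^4N/\varepsilon)$ has success probability at least
$$
\max_{\mathcal A\in\mathfrak A}\mathbb E J_\alpha^{\mathcal A}(\tau)-3\varepsilon .
$$
If theorems and tactics have $s$-bit encodings and the algorithms are randomized circuits of size $s$, the generator can be taken to have size polynomial in $s$, $N$, $L$, $1/\varepsilon$ and $\log(1/\delta)$.

Thus the generator does not conceal an exponential computation. We can also credit competitors for proofs that were never demonstrated, which Ousherovitch and Tewari call the bypass channel.

**Corollary 2 (Alternative Proofs).** Count any observation of $\mathrm{QED}$ as success. There is a search that uses only $\widehat G$, $P$ and $N$, has budget $\widetilde O(L^4N^3/\varepsilon^2)$, and satisfies the following. With probability at least $1-\delta$, it matches every pair $(\mathcal A,P)$ in Theorem 3(ii) to within $2\varepsilon$.

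Both corollaries are proved in Appendix B.

## 5 What the Search Must Know

Beyond the tactic-blind case, our beam score uses $P$. Ousherovitch and Tewari propose gathering off-trace information by exploring near demonstrations. In the worst case, this cannot replace knowledge of $P$.

**Theorem 4 (Limits of Local Exploration).** Let $b\ge2$ and $d\ge0$ be integers, let $d+1$ divide $L$, and let $\varepsilon\in(0,1)$. There are a distribution $\mathcal D$ and $M$ pairs $(\mathcal A_s,P_s)$, with $\log M=O(bL\log(2L/\varepsilon))$, such that:

1. Each $\mathcal A_s$ has budget $bL$ and succeeds under $P_s$ with probability at least $1-\varepsilon$.
2. Suppose a procedure knows $\mathcal D$ and the family, but not $s$. It sees any number of traces, together with the outcomes of all queries at most $d$ steps off each trace. If it then makes $N'$ queries on a new instance, its success probability for some $s$ is at most $N'b^{-L/(d+1)}$.

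The proof is in Appendix C. Theorem 3 applies to this same family. Revealing $s$ only after training therefore reduces the required budget from exponential to polynomial when $d$ is fixed.

## 6 Conclusion

Demonstrations do not determine the gradient of deployed success. Under independent off-trace outcomes, they nevertheless suffice to learn a guide that is nearly optimal for a whole family of deployments. The reason is that every search algorithm can be converted into a guide, and the budget a guide needs is controlled by its probabilities on windows of the proof.

**Limitations and Future Work.** Assumption 1 excludes hidden features shared by different branches, including the effects of repeated proof states. We do not know how well it describes Lean, and we report no experiments. Budgets count kernel queries and omit the cost of finding the highest-scoring tactics. The learner enumerates $\mathcal G$, so its efficiency is statistical rather than computational. The powers of $L$ are probably not optimal. Reducing them, and testing the window loss on long proofs, are natural next steps.

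## A Proof of Theorem 3

For a multiset $S$ of guides, write $S(I)=\sum_{G'\in S}G'(I)$. Define the *advantage* of $G$ over $S$ on $\tau$ by
$$
\lambda(G,S,\tau)=\min\Big\{1,\sum_I\frac{G(I)}{S(I)}\Big\}.
$$
Capping each summand at one does not change its value.

### A.1 Selecting a committee

**Lemma 2 (Committee).** From $n\ge32\ln(2M/\delta)/\varepsilon$ traces, one can select a multiset $\widehat S$ of $k$ members of $\mathcal G$ such that, with probability at least $1-\delta$,
$$
\mathbb E_\tau\,\lambda(G,\widehat S,\tau)\le\varepsilon\qquad\text{for all }G\in\mathcal G .
$$

*Proof.* Let $m=\lceil64K/\varepsilon\rceil$, $B=\lceil\log_2(4K/(\varepsilon\delta))\rceil$ and $\eta=\varepsilon/32$, so that $k=mB$.

**Exchangeability.** Let $\nu$ be any distribution on $\mathcal G$. Draw $G\sim\nu$ and $S\sim\nu^m$ independently. For a fixed trace and window,
$$
\mathbb E\min\Big\{1,\frac{G(I)}{S(I)}\Big\}
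\le2\,\mathbb E\frac{G(I)}{G(I)+S(I)}\le\frac2{m+1},
$$
because the $m+1$ draws are exchangeable. Summing over windows gives
$$
\mathbb E\,\lambda(G,S,\tau)\le\eta\qquad\text{for every }\tau .
\tag{4}
$$

**Reweighting.** Start with $\nu_1$ uniform. On the $i$th trace, set
$$
u_i(G)=\mathbb E_{S\sim\nu_i^m}\lambda(G,S,\tau_i),
\qquad
\nu_{i+1}(G)\propto\nu_i(G)e^{u_i(G)} .
$$
Since $e^u\le1+2u$ on $[0,1]$, inequality (4) bounds each normalizer by $1+2\eta$. As $\nu_{n+1}(G)\le1$,
$$
\sum_iu_i(G)\le\ln M+2\eta n .
\tag{5}
$$

**Generalization.** Let $\bar u_i(G)$ be the mean of $u_i(G)$ given the earlier traces. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_{i\le j}\big(\bar u_i(G)/2-u_i(G)\big)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$
\sum_i\big(\bar u_i(G)/2-u_i(G)\big)\le\ln(2M/\delta)\qquad\text{for all }G .
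$$
Let $Q=\frac1n\sum_{i=1}^n\nu_i^m$, a distribution on multisets. Combining this with (5), every $G$ satisfies
$$
\mathbb E_\tau\mathbb E_{S\sim Q}\,\lambda(G,S,\tau)
=\frac1n\sum_i\bar u_i(G)
\le\frac{4\ln(2M/\delta)}n+4\eta\le\frac\varepsilon4 .
\tag{6}
$$

**Rounding.** Let $\widehat S$ be the multiset union of $B$ independent draws from $Q$. For each trace and window, let $\theta_I$ be a median of $S(I)$ under $Q$. Call a trace *covered* if $\widehat S(I)\ge\theta_I$ for all its windows. This notion does not refer to any competitor $G$.

A fixed trace is uncovered with probability at most $K2^{-B}\le\varepsilon\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$ the uncovered traces have $\mathcal D$-mass at most $\varepsilon/2$.

Fix $G$ and a covered trace. Put $c_I=\min\{1,G(I)/\theta_I\}$ and $c=\sum_Ic_I$. Then $\lambda(G,\widehat S,\tau)\le\min\{1,c\}$. For any $S$,
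$$
\lambda(G,S,\tau)\ge\frac{\sum_Ic_I\,\mathbf 1\{S(I)\le\theta_I\}}{\max\{1,c\}} .
$$
Under $Q$, the right side has mean at least $\min\{1,c\}/2$. So on covered traces,
$$
\lambda(G,\widehat S,\tau)\le2\,\mathbb E_{S\sim Q}\lambda(G,S,\tau).
$$
By (6), $\mathbb E_\tau\lambda(G,\widehat S,\tau)\le\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$. ∎

### A.2 Merging the committee

The next lemma is the standard interval guarantee for fixed share.

**Lemma 3 (Fixed Share).** For guides $G^1,\dots,G^k$, there is a guide $\widehat G$ such that every window of every trace satisfies
$$
\widehat G(I)\ge\frac1{eLk}\sum_jG^j(I).
$$

*Proof.* Along each history, maintain a probability vector $\omega$ on $\{1,\dots,k\}$, initially uniform. Before each tactic, replace $\omega_j$ by $(1-1/L)\omega_j+1/(Lk)$. Predict each tactic and each observation by the $\omega$-mixture of the guides. After each such symbol, update $\omega$ by Bayes' rule, leaving it unchanged if the symbol had probability zero.

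At the first tactic of a window, $\omega_j\ge1/(Lk)$. Track the product of $\omega_j$ and the probability that $\widehat G$ has assigned to the window so far. Each symbol multiplies this product by that symbol's probability under $G^j$. Each of the at most $L-1$ later sharing steps multiplies it by at least $1-1/L$. Sum over $j$ and use $(1-1/L)^{L-1}\ge1/e$. ∎

### A.3 Completing the proof

Apply Lemma 3 to the committee of Lemma 2, so that $\widehat G(I)\ge\widehat S(I)/C$.

For (i), Markov's inequality gives $\lambda(G,\widehat S,\tau)<1$ with probability at least $1-\varepsilon$. On that event, $G(I)\le\widehat S(I)\le C\widehat G(I)$ for every window. This compares the window costs term by term, for every $P$.

For (ii), apply (3) with $H=\widehat G$. Since $W\ge CN$,
$$
J_P^{\widehat G,W}(\tau)\ge J_P^{\mathcal A}(\tau)-\lambda(G_P^{\mathcal A},\widehat S,\tau).
$$
Taking expectations completes the proof. ∎

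## B Proofs of the Corollaries

### B.1 All acceptance rates

Round each $\alpha_t$ up to a multiple $\alpha_t'$ of $1/\lceil N/\varepsilon\rceil$. Let $\mathcal G$ contain $G^{\mathcal A}_{\alpha'}$ for every $\mathcal A\in\mathfrak A$ and every grid point $\alpha'$. Then $\log M=\log|\mathfrak A|+O(L\log(2N/\varepsilon))$.

Couple the trees for $\alpha$ and $\alpha'$. Each new query has different outcomes with probability at most $\varepsilon/N$, so $J^{\mathcal A}_{\alpha'}\ge J^{\mathcal A}_\alpha-\varepsilon$. The cost (1) is nondecreasing in $\alpha$. Hence, for $W\ge CN$, Theorem 1 and the derivation of (3) give
$$
J_\alpha^{\widehat G,W}(\tau)
\ge\max\{0,\,1-\Lambda_{\alpha'}^{\widehat G}(\tau)/W\}
\ge J_{\alpha'}^{\mathcal A}(\tau)-\lambda(G_{\alpha'}^{\mathcal A},\widehat S,\tau).
$$
This proves the first claim, with $2\varepsilon$ in place of $3\varepsilon$.

For the size bound, estimate $V(h)$ and $V(h,y)$ by averaging query counts over $R$ simulations of the experiment in Lemma 1. Use the same $R$ random seeds at every history. Each count lies in $[0,N]$, and there are $2^{O(sL)}$ histories and queries. By Hoeffding's inequality, some choice of $R=O(sL^3N^2/\varepsilon^2)$ seeds makes every estimate accurate to within $\varepsilon/(4L)$. Fix those seeds. The normalized estimates define a generator of polynomial size.

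If $J_{\alpha'}^{\mathcal A}(\tau)\ge\varepsilon$, all visit counts along $\tau$ are at least $\varepsilon$. Each estimated tactic probability is then at least $1-1/(2L)$ times the exact one. So (2) holds on such traces with $2N$ in place of $N$.

Run the learner on the estimated generators and double the width. Traces with $J_{\alpha'}^{\mathcal A}(\tau)<\varepsilon$ add at most $\varepsilon$ to the loss. The output evaluates $k$ of these generators per step, so it has polynomial size. ∎

### B.2 Alternative proofs

For a query $a$, let $\beta(a)$ be the largest probability of observing $\mathrm{QED}$ with $N$ queries at or below $a$, when all those outcomes follow $P$. Call an algorithm attaining it a *side search*.

Run beam search with $\widehat G$ and $W=\lceil CN/\varepsilon\rceil$. At each history it reaches, also run the side searches of the $N+1$ tactics with largest $\beta$, breaking ties in a fixed order. Here and below, take all tactics if there are too few. The total budget is at most $LW(1+N(N+1))$.

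Fix $\tau$ and write $\lambda=\lambda(G_P^{\mathcal A},\widehat S,\tau)$. Let $t$ be the last index with $J_P^{\mathcal A}(a_t)\ge\varepsilon$, or $t=0$ if there is none. If $t\ge1$, apply Theorems 1 and 2 to the prefix $a_t$, whose windows are among those of $\tau$. They show that the beam misses $a_t$ with probability at most $\lambda$. If $t=\ell$, our search therefore fails with probability at most $\lambda$.

Suppose $t<\ell$. At each of $h_0,\dots,h_t$, take the $N$ off-trace queries with largest $\beta$. Let $\varphi$ be the product of $1-\beta(a)$ over all these queries. Their subtrees are independent, and our search runs all their side searches if the beam reaches $h_t$. So it fails with probability at most $\lambda+\varphi$.

Now stop $\mathcal A$ just before it would query $a_{t+1}$. This changes its success probability by at most $\varepsilon$. The stopped algorithm can succeed only in off-trace branches at $h_0,\dots,h_t$. We claim that it fails with probability at least $\varphi$.

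Assign each branch a value: the smallest achievable conditional probability of seeing no $\mathrm{QED}$ there, if it is allowed $N$ queries in total. An unopened branch has value $1-\beta$. At each $h_r$, take the $j_r$ opened branches and the $N-j_r$ unopened branches of smallest value. Let $\Phi$ be the product of all their values.

Initially $\Phi=\varphi$. Choosing to open a branch either keeps the same factors or replaces one by a factor at least as large. By optimality, a query cannot decrease the expected value of its branch. By independence, it leaves the other values unchanged. Thus $\Phi$ is a submartingale in $[0,1]$, and it vanishes on success. This proves the claim.

In all cases, our success probability on $\tau$ is at least that of $\mathcal A$ minus $\lambda+\varepsilon$. Lemma 2 completes the proof. ∎

## C Lower Bounds

### C.1 The number of demonstrations

The following standard argument parallels the bound of Joshi et al. (2025). Take $L=1$, $\varepsilon\le1/8$, test budget $N'$, and $2N'$ tactics. Give each of $v$ theorems probability $8\varepsilon/v$ and an independent, uniformly chosen correct tactic. Put the remaining mass on a theorem with a known answer.

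Among the $M=(2N')^v$ one-query algorithms indexed by the possible answers, one always succeeds. If $n\le v/(16\varepsilon)$, the test theorem is one of the $v$ and is unseen with probability at least $4\varepsilon$. Any search then fails with probability at least $1/2$. Achieving expected failure below $2\varepsilon$ therefore requires $n=\Omega\big(\log M/(\varepsilon\log(2N'))\big)$.

### C.2 A single member does not suffice

Take $L$ even, two tactics, and a uniformly random trace encoded in the theorem. Let $\pi^1$ be certain and correct on the first half of the steps and uniform on the second. Let $\pi^2$ do the reverse.

If $\alpha_t=1$ on the first half and $0$ on the second, then $\pi^1$ has window cost at most $2K$, while $\pi^2$ has cost at least $2^{L/2}$. Exchanging the two halves of $\alpha$ exchanges these bounds. By Proposition 1, whichever generator is selected, under one of the two laws every search that sees the theorem only through it needs an exponential budget.

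### C.3 Proof of Theorem 4

Split the proof into $m=L/(d+1)$ blocks of $d+1$ steps, and let $U=\lceil m/\varepsilon\rceil$. At the first step of a block, all $b$ tactics are accepted. At later steps, only tactic 1 is accepted. Accepted steps return a blank observation, except that the last step of a block returns a number in $\{1,\dots,U\}$. Under $\mathcal D$, the first tactics of the blocks and the demonstrated numbers are independent and uniform. The theorem statement carries no information.

The family is indexed by tables $s\in\{1,\dots,U\}^{m\times b}$. Call a history *clean* if it contains no completed block $j$ that began with a tactic $y$ and returned $s_{j,y}$. Under $P_s$, consider a query completing block $j$, begun with $y$. It returns $s_{j,y}$ if its history is clean, and a uniform number otherwise.

The algorithm $\mathcal A_s$ tries all $b$ branches of the current block and continues along one whose number differs from its table entry. It uses at most $bL$ queries. It fails only if a demonstrated number equals its table entry, which has probability at most $m/U\le\varepsilon$. This proves the first claim.

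An off-trace branch survives only if it leaves the trace at the start of a block. Its first number then appears $d+1$ steps off the trace. So the distribution of the training data does not depend on $s$.

Draw $s$ uniformly and condition on the tactics of the test trace. An off-trace branch from a clean history is no longer clean after its first block. Hence all clean block starts lie on the trace, and each table entry appears as an off-trace outcome at most once. Whether the trace itself stays clean depends only on the demonstrated numbers and on the entries for demonstrated tactics. Those entries never appear as off-trace outcomes.

It follows that all numbers in the test tree are independent and uniform. Until the search queries $\tau$, its observations therefore have the same law for all $b^m$ possible tactic sequences. With $N'$ queries, it succeeds with probability at most $N'b^{-m}$ on average over $s$, and hence for some $s$. ∎
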